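# A short proof that approximating MAPs for belief networks is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdelbar and Hedetniemi proved that it is NP-hard to approximate the *maximum a posteriori* (MAP) assignment of a Bayesian belief network within any constant ratio. We give a one-paragraph proof of this theorem by a transformation from MAX-CUT. The network has two layers of binary nodes, in-degree at most two and no evidence. One rule defines all its distributions: a node whose two parents disagree is true, and any other node is a fair coin. With short additions, the construction also gives the known results on next-best explanations, dynamic abduction, constrained topology and randomized approximation. It also gives hardness for the ratio $2^{N^{1-\varepsilon}}$, where $N$ is the number of nodes and $\varepsilon\in(0,1)$ is fixed.

*Keywords:* Bayesian belief networks; Most probable explanation; Approximation; Complexity; Maximum cut

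## 1. Introduction

A Bayesian belief network [10] describes a joint distribution as a product of local ones. Two basic tasks on such a network are to compute the probability of an event and to find the most probable full assignment consistent with some evidence. The first was shown to be NP-hard by Cooper [3], and NP-hard to approximate by Dagum and Luby [4]. The second, called the MAP or Most Probable Explanation problem, was shown to be NP-hard by Shimony [11]. In 1998, Abdelbar and Hedetniemi [1] showed that it is NP-hard to approximate within any constant ratio, even with binary variables and no evidence. Here we give a simpler proof of their theorem.

The proof in [1] builds a circuit that evaluates an instance of ONE-IN-THREE 3SAT. Clause nodes feed a tree of AND nodes, and the output controls a group of penalty nodes, which lower the probability when the formula is false. This takes five kinds of node and four local distributions. Our observation is that the circuit is unnecessary. Joint probability is a product, so penalties attached directly to individual constraints are combined by the network itself. If the constraints are the edges of a graph, what remains is a node for each vertex, a few nodes for each edge, and one rule. The analysis is a count of fair coins.

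The shortest earlier argument we know of is that of Park and Darwiche [9, Corollary 3]. It is stated for the more general *partial* MAP problem, in which some variables are summed out, but it applies here too. It simulates a formula gate by gate and takes the truth of the output as evidence, so that the optimum is zero exactly when the formula is unsatisfiable. In that case, however, the evidence is impossible and the problem of [1] is undefined. This can be repaired by running the algorithm under a time limit and checking its answer. The repaired argument still does not cover empty evidence, where the optimum is never zero. Our proof covers that case, and it needs no circuit, no repair, and no separate treatment of yes- and no-instances.

The ingredients have precedents. The penalty, a group of nodes that are either certain or fair coins, is that of [1], where it is traced to Shimony's drain nodes. The construction closest in shape to ours is in [9, Theorem 2]. It uses repeated weight variables in a depth-two network without evidence, to prove that exact partial MAP is $\mathrm{NP}^{\mathrm{PP}}$-hard. Replication is used to enlarge approximation gaps in [2,5,9]. The link between MAX-CUT and MAP in undirected models is standard; see [8]. Other notions of MAP approximation are studied in [7]. Our contribution is the short transformation, rather than the hardness results themselves.

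Section 3 contains the whole proof. Sections 4–6 show that the other results of [1] follow from the same construction.

## 2. Bayesian belief networks

A *belief network* $B$ is a directed acyclic graph whose nodes are random variables with finitely many values. Each node $v$ has a table of rational numbers that gives its distribution for each instantiation of its parents $\pi(v)$. Unless stated otherwise, nodes are binary, with values $\mathbf T$ and $\mathbf F$. A *full assignment* $\mathcal A$ gives a value to every node, and its probability is

$$P(\mathcal A)=\prod_{v}P\big(v\mid \pi(v)\big), \tag{1}$$

with each factor evaluated at $\mathcal A$.

An instance of the MAP problem consists of $B$ and a partial assignment $\mathcal E$, the *evidence*, with $P(\mathcal E)>0$. The task is to find a full assignment $\mathcal A$ maximizing $P(\mathcal A\mid\mathcal E)$. When $\mathcal E$ is empty, this quantity is just $P(\mathcal A)$.

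## 3. Complexity of approximating MAP explanations

Let $\mathrm{opt}$ denote the maximum of $P(\mathcal A\mid\mathcal E)$. An algorithm has *ratio bound* $\rho$ if it always returns an assignment with $P(\mathcal A\mid\mathcal E)\ge \mathrm{opt}/\rho$.

**Theorem 1.** *For every constant $\rho\ge1$, it is NP-hard to approximate the MAP problem with ratio bound $\rho$. This holds even for empty evidence and two-layer networks of binary nodes, with in-degree at most two and all table entries in $\{0,\frac12,1\}$.*

### 3.1. Definition of MAX-CUT

Let $G$ be a simple undirected graph with $n\ge1$ vertices and $m$ edges. A *coloring* labels each vertex $\mathbf T$ or $\mathbf F$. An edge is *uncut* if its two ends have the same label. Let $\mu^*$ be the least number of uncut edges in any coloring. Given $G$ and an integer $k$, it is NP-complete to decide whether $\mu^*\le k$ [6]. Finding a coloring with $\mu^*$ uncut edges is therefore NP-hard. This is the only outside result we use.

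### 3.2. Transformation

**Construction 2.**
*Input:* A graph $G$ and a positive integer $d$.
*Output:* A belief network $B$ with empty evidence.

1. For each vertex of $G$, create a root, called a *vertex node*.
2. For each edge $uv$ of $G$, create $d$ *edge nodes*, each with parents $u$ and $v$.
3. A node whose two parents disagree is true with probability $1$. In every other case, a node is true with probability $\frac12$.

**Proof of Theorem 1.** Fix $d$ with $2^d>\rho$ and apply Construction 2, which takes polynomial time. A full assignment $\mathcal A$ colors $G$ through its vertex nodes; let $\mu(\mathcal A)$ be the number of edges it leaves uncut. In the product (1), the $n$ vertex nodes and the $d\mu(\mathcal A)$ nodes of uncut edges contribute $\frac12$ each. Every other node contributes $1$ if it is true and $0$ if it is false. Hence

$$P(\mathcal A)\le 2^{-n-d\mu(\mathcal A)},\quad\text{with equality if all edge nodes are true.} \tag{2}$$

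It follows that $\mathrm{opt}=2^{-n-d\mu^*}$, and that any assignment with $\mu(\mathcal A)>\mu^*$ has $P(\mathcal A)\le 2^{-d}\,\mathrm{opt}<\mathrm{opt}/\rho$. An algorithm with ratio bound $\rho$ must therefore return an optimal coloring of $G$. $\square$

Note that estimating the value $\mathrm{opt}$ is also hard. With $t=2^{-n-dk}$, we have $\mathrm{opt}\ge t$ if $\mu^*\le k$, and $\mathrm{opt}<t/\rho$ otherwise.

Nothing is hidden in the choice of MAX-CUT, which serves only to keep the in-degree at two. One can start from 3SAT instead, giving each clause $d$ nodes that are true when the clause is satisfied and fair coins otherwise. Then (2) holds with $\mu$ counting violated clauses.

## 4. Complexity of next-best explanations

Suppose that the $K$ most probable assignments are supplied with the network, and that we must find the most probable assignment not on this list. The ratio bound now refers to the best unlisted assignment.

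**Theorem 3** (cf. [1, Section 4]). *For all constants $K\ge1$ and $\rho\ge1$, it is NP-hard to approximate this problem with ratio bound $\rho$. This holds with empty evidence, with no ties among the top $K$ assignments, and with all nodes binary except one, which has $K+1$ values.*

We use a variant of the dummy node of [1]. Take the network $B$ from the proof of Theorem 1. Add a root $z$ with values $0,\dots,K$ and positive priors $q_0,\dots,q_K$, and make $z$ a parent of every node of $B$. If $z=0$, these nodes keep their old distributions. If $z\ne0$, they are all true with probability $1$. Call the result $B'$.

For $1\le i\le K$, let $\mathcal T_i$ set $z=i$ and all other nodes to true. Writing $P'$ for probability in $B'$, we have

$$P'(\mathcal T_i)=q_i,\qquad P'(z=0,\mathcal A)=q_0P(\mathcal A), \tag{3}$$

and all other assignments have probability $0$.

**Proof.** Take $q_i$ proportional to $i+1$. By (3), the $K$ best assignments are $\mathcal T_K,\dots,\mathcal T_1$, in strictly decreasing order, so we can supply them. The unlisted assignments of positive probability are those of $B$, scaled by $q_0$. Approximating the best of them is approximating the MAP of $B$. $\square$

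## 5. Complexity of dynamic abduction

Now suppose that all MAP assignments for evidence $\mathcal E_1$ are supplied, and that we must find one for new evidence $\mathcal E_2$.

**Theorem 4** (cf. [1, Section 5]). *For every constant $\rho\ge1$, it is NP-hard to approximate this problem with ratio bound $\rho$. This holds when $\mathcal E_2$ adds one node assignment to $\mathcal E_1$, and also when it removes one.*

**Proof.** Use $B'$ with $K=1$. For addition, let $q_1=\frac23$, $\mathcal E_1=\emptyset$ and $\mathcal E_2=\{z\leftarrow0\}$. The unique MAP for $\mathcal E_1$ is $\mathcal T_1$, and conditioning on $\mathcal E_2$ gives the distribution of $B$.

For removal, let $N=n+dm$, $q_1=2^{-N-d-1}$, $\mathcal E_1=\{z\leftarrow1\}$ and $\mathcal E_2=\emptyset$. Again the unique MAP for $\mathcal E_1$ is $\mathcal T_1$. The optimum of $B$ is at least $2^{-N}$ and $q_0\ge\frac12$, so the optimum of $B'$ is at least $2^{-N-1}>\rho q_1$. An assignment within ratio $\rho$ for $\mathcal E_2$ must therefore set $z=0$. By (3), its remaining values are within ratio $\rho$ for $B$. $\square$

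## 6. Additional results and concluding remarks

### 6.1. Constrained topology

**Theorem 5** (cf. [1, Section 6.1]). *For every constant $\rho\ge1$, approximating the MAP problem with ratio bound $\rho$ is NP-hard for binary networks with empty evidence and with in-degree and out-degree at most two.*

These networks may have more than two layers. The proof uses the familiar device of copying a node.

**Proof.** In Construction 2, replace each vertex node $v$ that has $r\ge1$ children by a path $v=v_1\to\dots\to v_r$, in which $v_{i+1}$ equals $v_i$ with probability $1$. Attach the $i$th child of $v$ to $v_i$ instead. Both degrees are now at most two. An assignment has probability $0$ unless all copies agree with their originals, and then it has its old probability. So the proof of Theorem 1 applies. $\square$

### 6.2. Randomized approximation

**Theorem 6** (cf. [1, Section 6.2]). *Fix $\rho\ge1$ and $\delta\in(0,1)$. Unless $\mathrm{RP}=\mathrm{NP}$, no randomized polynomial-time algorithm achieves ratio $\rho$ with probability at least $\delta$ on every MAP instance.*

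**Proof.** Given $(G,k)$, run such an algorithm independently $r$ times on $B$, where $r$ is a constant with $(1-\delta)^r<\frac12$. Accept if some run leaves at most $k$ edges uncut. If $\mu^*>k$, we never accept. If $\mu^*\le k$, we accept with probability greater than $\frac12$, since a run that achieves ratio $\rho$ colors $G$ optimally. This puts an NP-complete problem in RP. $\square$

### 6.3. Approximation with a growing ratio bound

**Theorem 7.** *Fix $\varepsilon\in(0,1)$. On networks with $N$ nodes, it is NP-hard to approximate the MAP problem with ratio bound $2^{N^{1-\varepsilon}}$, and also with any fixed polynomial ratio bound in $N$. This holds under the restrictions of either Theorem 1 or Theorem 5.*

**Proof.** Put $s=3(n+m)$, $c=\lceil1/\varepsilon\rceil$ and $d=s^c$. Either network has $N\le n+3dm\le s^{c+1}$ nodes and is built in polynomial time. Since $(c+1)(1-\varepsilon)<c$, we have $N^{1-\varepsilon}<d$. Thus $2^d$ exceeds the ratio bound, which is all that the proof of Theorem 1 requires.

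A fixed polynomial is less than $2^{\sqrt N}$ for all large $N$. Since $N\ge n$, this leaves only finitely many graphs, which can be solved directly. $\square$

Theorem 8 of [1] concerns ratios polynomial in the number of nodes other than single-parent leaves. Construction 2 has no such leaves, so that theorem is a special case. Ratios of the form $2^{\mathrm{size}^{1-\varepsilon}}$ appear for related problems in [2,5,9], and the construction of [1] would also reach them with more penalty nodes.

### 6.4. Concluding remarks

The in-degree in Theorem 1 cannot be lowered unless $\mathrm P=\mathrm{NP}$. A network of in-degree at most one is a forest, and its MAP can be found in polynomial time [10].

The deterministic table entries, on the other hand, can be removed, as in [9, Theorem 2]. Replace the probability $1$ in Construction 2 by any fixed rational $p\in(\frac12,1)$. The same count turns (2) into

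$$P(\mathcal A)\le 2^{-n-dm}\,(2p)^{d(m-\mu(\mathcal A))},$$

again with equality if all edge nodes are true. Choosing $d$ with $(2p)^d>\rho$ forces an optimal coloring as before. Constant-ratio approximation thus remains NP-hard for two-layer binary networks of in-degree two, without evidence, even when every table entry lies within any fixed positive distance of $\frac12$.
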